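\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Tropical Maximization Problem:\\ The Complete Solution from a Single Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Krivulin gives the maximum and all maximizers of the function $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ over a linearly ordered idempotent semifield. The original proof, and the simpler one by Krivulin and Sergeev, treat the upper bound, sufficiency and necessity separately. We replace these three arguments by one equivalence, obtained by clearing a denominator in the condition that the function is at least $\lambda$. The unknown cancels from one of the resulting scalar inequalities, and this inequality gives the maximum. The others are the description of the maximizers. The proof needs no lemma and no matrix inequality. The same equivalence describes all upper level sets of the function, even when $\bm{A}$ has zero entries. A scheduling example illustrates the argument.
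\\

\textbf{Key-Words:} idempotent semifield, tropical optimization, span seminorm, level set, project scheduling.
\\

\textbf{MSC (2020):} 15A80, 90C24, 90B35
\end{abstract}

\section{Introduction}

Tropical optimization studies extremal problems over semifields whose addition is idempotent, such as the real numbers with maximum and sum as the two operations \cite{CG,Butkovic}. Many of its problems come from scheduling. One objective that arises there is the span seminorm, the difference between the largest and the smallest component of a vector. Butkovi\v{c} and Tam \cite{BT} studied its extreme values on the image of a max-linear mapping.

Krivulin \cite[Theorem~3]{K13} solved the more general problem of maximizing $\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$, and found every solution. His proof bounds the function by a matrix inequality and splits the condition of equality into two equations. A lemma on linear equations solves the first, and the resulting families of vectors are tested against the second. The solution was later put in vector form in \cite{K17}, and a normalized version of the span problem was treated in \cite{K24}.

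The simplest earlier proof that we know is due to Krivulin and Sergeev \cite[Theorem~4.1]{KS}. It is written for the max-times semifield, with $\bm{q}^{-}\bm{B}$ as a single row vector, and carries over readily to the general case. It has three steps. The first derives the bound $\bm{x}(\bm{A}\bm{x})^{-}\leq\bm{A}^{-}$ from $\bm{x}\bm{x}^{-}\geq\bm{I}$ by the rules of conjugate transposition. The second substitutes the proposed solutions to show that they are optimal. The third takes an arbitrary maximizer, selects a largest term in each factor of the function, and forces equality in a chain of estimates.

The proof given here has one step, which is reversible. We write out what it means for the function to be at least $\lambda$, and read off the maximum and all maximizers, in the form and generality of \cite{K13}. The use of a level $\lambda$ is standard in fractional programming; see \cite{GKS} for the tropical case. The selection of largest terms, and the cancellation that follows it, already occur in the third step of \cite{KS}. That step keeps just one term of a component of $\bm{A}\bm{x}$, and so yields an estimate. Our contribution is to keep all the terms, which yields an equivalence and makes the other two steps unnecessary.

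Section~\ref{S-Me} shows the idea in ordinary notation, and Section~\ref{S-Pd} fixes the definitions. The theorem, its proof and some consequences are in Section~\ref{S-Op}. Section~\ref{S-Aps} returns to scheduling.

\section{Motivating example}\label{S-Me}

In the first scheduling model of \cite{K13}, activities $1,\ldots,n$ start at times $x_{1},\ldots,x_{n}$. Activity $i$ finishes at time $y_{i}=\max_{j}(a_{ij}+x_{j})$, where the real numbers $a_{ij}$ are given lags. The start times are chosen to
\begin{equation}
\text{maximize}\quad\max_{1\leq i\leq n}y_{i}-\min_{1\leq i\leq n}y_{i}.
\label{P-span}
\end{equation}

With $r_{k}=\max_{i}a_{ik}$, the last finish time is $\max_{k}(r_{k}+x_{k})$. So the spread of finish times is at least $\lambda$ exactly when $\lambda+y_{s}\leq r_{k}+x_{k}$ for some $k$ and $s$, that is, when
$$
\lambda+a_{sj}+x_{j}\leq r_{k}+x_{k},
\qquad
j=1,\ldots,n.
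$$
The inequality with $j=k$ reads $\lambda\leq r_{k}-a_{sk}$ and does not involve the schedule. The others can always be met by starting the activities $j\ne k$ early enough. The former thus decides how large the spread can be, and the latter say how to achieve it. The general proof is the same observation.

\section{Preliminary definitions}\label{S-Pd}

We use the setting and notation of \cite{K13}.

\subsection{Idempotent semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative semiring with $\mathbb{0}\ne\mathbb{1}$, in which $x\oplus x=x$ for all $x$ and every nonzero element has a multiplicative inverse. The sign $\otimes$ is omitted. We write $x\leq y$ when $x\oplus y=y$. As in \cite{K13}, the order is taken to be linear, so that a finite sum equals its largest term. An example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$.

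A sum is therefore at least $\lambda$ exactly when some term is, and at most $\lambda$ exactly when every term is. Multiplying both sides of an inequality by a nonzero scalar gives an equivalent inequality. A product of nonzero scalars is nonzero, and so is a sum with a nonzero term.

\subsection{Matrix algebra}

Matrices over $\mathbb{X}$ are multiplied by the usual formula, with $\oplus$ as addition. The columns of $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ are written $\bm{a}_{j}$ and $\bm{b}_{j}$, and $\bm{I}$ is the identity matrix. A vector is \emph{regular} if all its components are nonzero. A matrix is \emph{row regular} if every row has a nonzero entry, and \emph{column regular} if every column has one.

For a matrix or vector $\bm{A}$ without zero entries, the conjugate transpose $\bm{A}^{-}$ is obtained by transposing $\bm{A}$ and inverting each entry. The symbol $\|\bm{A}\|$ denotes the largest entry of a matrix or vector.

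\section{Optimization problem}\label{S-Op}

Let $\bm{A}\in\mathbb{X}^{m\times n}$, $\bm{B}\in\mathbb{X}^{l\times n}$, $\bm{p}\in\mathbb{X}^{m}$ and $\bm{q}\in\mathbb{X}^{l}$. The problem, over regular vectors $\bm{x}\in\mathbb{X}^{n}$, is to
\begin{equation}
\text{maximize}\quad f(\bm{x})=\bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}.
\label{P-main}
\end{equation}

\subsection{The main result}

In the statement below, $\arg\max$ is the set of all maximizing indices, so ties are covered.

\begin{theorem}[Krivulin \cite{K13}]\label{T-main}
Let $\bm{A}$ have no zero entries, let $\bm{B}$ be column regular, and let $\bm{p}$ and $\bm{q}$ be regular. Then problem \eqref{P-main} has the maximum value
$$
\Delta=\bm{q}^{-}\bm{B}\bm{A}^{-}\bm{p}.
$$
A regular vector $\bm{x}$ is a maximizer if and only if
\begin{equation}
x_{k}=\alpha\bm{a}_{k}^{-}\bm{p},
\qquad
x_{j}\leq\alpha a_{sj}^{-1}p_{s}\quad(j\ne k)
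\label{E-solution}
\end{equation}
for some $\alpha>\mathbb{0}$ and some indices
\begin{equation}
k\in\arg\max_{1\leq j\leq n}\bm{q}^{-}\bm{b}_{j}\bm{a}_{j}^{-}\bm{p},
\qquad
s\in\arg\max_{1\leq i\leq m}a_{ik}^{-1}p_{i}.
\label{E-indices}
\end{equation}
\end{theorem}

\begin{proof}
Put $r_{k}=\bm{q}^{-}\bm{b}_{k}>\mathbb{0}$ for $k=1,\ldots,n$. Multiplying out gives
$$
f(\bm{x})=\bigoplus_{k,s}r_{k}x_{k}p_{s}\Bigl(\bigoplus_{j}a_{sj}x_{j}\Bigr)^{-1},
\qquad
\Delta=\bigoplus_{k}r_{k}\bm{a}_{k}^{-}\bm{p}.
$$
The sum for $f(\bm{x})$ is at least $\lambda$ exactly when one of its terms is. Clearing the denominator of that term, we get
\begin{equation}
f(\bm{x})\geq\lambda
\quad\Longleftrightarrow\quad
\exists\,k,s\ \ \forall j:\ \ \lambda a_{sj}x_{j}\leq r_{k}x_{k}p_{s}.
\label{E-key}
\end{equation}

For $j=k$ the unknown cancels, leaving $\lambda\leq r_{k}a_{sk}^{-1}p_{s}$. Since
$$
r_{k}a_{sk}^{-1}p_{s}\leq r_{k}\bm{a}_{k}^{-}\bm{p}\leq\Delta,
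$$
this fails for all $k,s$ when $\lambda>\Delta$, so $f$ never exceeds $\Delta$. When $\lambda=\Delta$, it holds exactly for the pairs \eqref{E-indices}.

For such a pair, define $\alpha>\mathbb{0}$ by $x_{k}=\alpha\bm{a}_{k}^{-}\bm{p}$. Then $r_{k}x_{k}=\alpha\Delta$, and the inequalities with $j\ne k$ and $\lambda=\Delta$ read $x_{j}\leq\alpha a_{sj}^{-1}p_{s}$. This is \eqref{E-solution}, which has a regular solution: take $\alpha=\mathbb{1}$ and equality throughout.
\end{proof}

\subsection{Particular cases and level sets}

Setting every component of $\bm{p}$ and $\bm{q}$ equal to $\mathbb{1}$ recovers \cite[Corollary~4]{K13}.

\begin{corollary}\label{C-norm}
Let $\bm{A}$ have no zero entries and let $\bm{B}$ be column regular. The maximum of $\|\bm{B}\bm{x}\|\|(\bm{A}\bm{x})^{-}\|$ over regular $\bm{x}$ is $\|\bm{B}\bm{A}^{-}\|$. The maximizers are the regular vectors with
$$
x_{k}=\alpha a_{sk}^{-1},
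\qquad
x_{j}\leq\alpha a_{sj}^{-1}\quad(j\ne k),
$$
where $\alpha>\mathbb{0}$, the index $k$ maximizes $\|\bm{b}_{k}\|\|\bm{a}_{k}^{-}\|$, and $a_{sk}$ is a smallest entry of $\bm{a}_{k}$.
\end{corollary}

The matrix bound in the earlier proofs requires all entries of $\bm{A}$ to be nonzero, as is pointed out after Theorem~4.1 in \cite{KS}. Equivalence \eqref{E-key} inverts only the components of $\bm{A}\bm{x}$, and so gives more.

\begin{corollary}\label{C-level}
Let $\bm{A}$ be row regular, $\bm{B}$ column regular, $\bm{p}$ and $\bm{q}$ regular, and $\lambda>\mathbb{0}$. Put $r_{k}=\bm{q}^{-}\bm{b}_{k}$. A regular vector $\bm{x}$ satisfies $f(\bm{x})\geq\lambda$ if and only if there are $k$ and $s$ such that $\lambda a_{sk}\leq r_{k}p_{s}$ and
$$
x_{j}\leq\lambda^{-1}r_{k}p_{s}a_{sj}^{-1}x_{k}
\quad
\text{for all $j\ne k$ with $a_{sj}\ne\mathbb{0}$}.
$$
If $\bm{A}$ has a zero entry, such a vector exists for every $\lambda$.
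\end{corollary}

\begin{proof}
The vector $\bm{A}\bm{x}$ is still regular, so \eqref{E-key} holds, and the first assertion restates it. If $a_{sk}=\mathbb{0}$, then $\lambda a_{sk}\leq r_{k}p_{s}$ for every $\lambda$. Take $x_{k}=\mathbb{1}$, set each bounded component equal to its bound, and set the rest equal to $\mathbb{1}$.
\end{proof}

\subsection{Extension to constrained problems}

Following \cite{K13}, one can add a constraint $\bm{C}\bm{x}\leq\bm{x}$ with $\bm{C}\in\mathbb{X}^{n\times n}$. For this extension only, we use a known result \cite[Theorem~3]{K17}. The constraint has a regular solution if and only if no diagonal entry of $\bm{C},\bm{C}^{2},\ldots,\bm{C}^{n}$ exceeds $\mathbb{1}$. In that case its regular solutions are the vectors $\bm{C}^{\ast}\bm{u}$ with $\bm{u}$ regular, where $\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1}$.

Suppose that a regular solution exists and that $\bm{A},\bm{B},\bm{p},\bm{q}$ are as in Corollary~\ref{C-level}. Substitution gives problem \eqref{P-main} in the unknown $\bm{u}$, with the row regular matrix $\bm{A}\bm{C}^{\ast}\geq\bm{A}$ and the column regular matrix $\bm{B}\bm{C}^{\ast}\geq\bm{B}$. If $\bm{A}\bm{C}^{\ast}$ has no zero entries, Theorem~\ref{T-main} solves the problem. Otherwise, by Corollary~\ref{C-level}, for every $\lambda$ there is a feasible $\bm{x}$ with $f(\bm{x})\geq\lambda$.

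\section{Application to project scheduling}\label{S-Aps}

\subsection{Representation and solution of the problem}

Over $\mathbb{R}_{\max,+}$, the objective in \eqref{P-span} is $\|\bm{A}\bm{x}\|\|(\bm{A}\bm{x})^{-}\|$, so Corollary~\ref{C-norm} applies with $\bm{B}=\bm{A}$. In the ordinary notation of Section~\ref{S-Me}, the largest spread is $\Delta=\max_{k,s}(r_{k}-a_{sk})$. A schedule is optimal exactly when, for some pair with $r_{k}-a_{sk}=\Delta$,
$$
x_{j}\leq x_{k}+a_{sk}-a_{sj},
\qquad
j\ne k.
$$
Corollary~\ref{C-level} likewise lists all schedules whose spread is at least a prescribed value.

\subsection{Numerical example}

For the lag matrix used in \cite{K13}, we have $(r_{1},r_{2},r_{3})=(4,2,3)$ and
$$
\bm{A}
=
\begin{pmatrix}
4&1&1\\
2&2&0\\
0&1&3
\end{pmatrix},
\qquad
(r_{k}-a_{sk})_{s,k}
=
\begin{pmatrix}
0&1&2\\
2&0&3\\
4&1&0
\end{pmatrix}.
$$
The largest entry of the second matrix is $\Delta=4$, at $(s,k)=(3,1)$. The optimal schedules are therefore those with $x_{2}\leq x_{1}-1$ and $x_{3}\leq x_{1}-3$, in agreement with \cite{K13}.

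At the level $\lambda=3$, the pair $(s,k)=(2,3)$ also qualifies. The spread is thus at least $3$ exactly when
$$
(x_{2}\leq x_{1}\ \text{and}\ x_{3}\leq x_{1}-2)
\quad\text{or}\quad
(x_{1}\leq x_{3}-2\ \text{and}\ x_{2}\leq x_{3}-2).
$$
For instance, the start times $(0,0,2)$ satisfy the second condition and give the finish times $(4,2,5)$.

\end{document}
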